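# Provably Efficient Plackett–Luce Learning from Corrupted Top-m Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who states her priorities reveals a top-$m$ list over $D$ objectives, commonly modelled by a Plackett–Luce (PL) distribution. In practice a fraction $\epsilon$ of these lists is wrong. The existing guarantee for this setting degrades polynomially in $D$ and exponentially in the range of the preferences. We show that every PL distribution can be learned with neither loss. Our algorithm, PL-Newton, receives $\tilde O(D/\epsilon^2)$ lists, of which an adversary may have rewritten any $\epsilon$ fraction. For every $m$, it returns in polynomial time a PL model within total variation distance $O(\epsilon\log(1/\epsilon))$ of the truth. This settles the PL case of a question of Liu and Moitra. The sample size is optimal up to logarithms. For full rankings, the error is within a factor $\log\log(1/\epsilon)$ of a statistical query lower bound. The proof rests on a geometric theorem: in total variation, the curvature of the PL family is bounded by an absolute constant.

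## 1 Introduction

Conversational recommenders learn what a user wants from the priorities she volunteers. Cao, Shi and Shroff (2026) model each such query as a top-$m$ PL list over $D$ objectives and use the lists to guide a multi-objective bandit. Because a language interface can misread a query, they also allow an $\epsilon$ fraction of the lists to be corrupted.

Their robust estimator has an error bound of order $e^{4B}D^4\sqrt{\epsilon/m}$, where $B$ bounds the preferences. This is informative only when $\epsilon$ is polynomially small in $D$. It leaves open whether an efficient learner can tolerate a fixed fraction of bad lists as $D$ grows.

The same question arises in robust statistics. Liu and Moitra (2023) obtained dimension-independent error for the Mallows model and asked for efficient robust learners for other ranking models. PL is a demanding case. With unrestricted weights, its limits include every categorical distribution and every binary product distribution. Near-optimal robust learning of the latter was open until Arulandu, Diakonikolas, Kane and Li (2025).

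This paper answers the question for the whole PL family.

- **Algorithm.** PL-Newton attains total variation error $O(\epsilon\log(1/\epsilon))$ in polynomial time from $\tilde O(D/\epsilon^2)$ corrupted lists. It needs no assumption on $m$ or on the weights (Theorem 2).
- **Geometry.** If two PL laws are at distance $\delta$, each lies within $O(\delta^2)$ of the tangent plane at the other, with an absolute constant (Theorem 1).
- **Preferences.** For bounded preferences, the average error per objective is $O(e^{3B/2}\epsilon\log(1/\epsilon)/\sqrt m)$, independently of $D$ (Corollary 1).
- **Optimality.** Error $\Omega(\epsilon)$ is unavoidable even when corruption only relabels objectives (Theorem 3). Known lower bounds show that the sample size and the logarithm in the error are close to best possible.

## 2 Related Work

Standard finite-sample bounds for PL estimation assume clean data and bounded preferences (Hajek et al., 2014; Seshadri et al., 2020). Chierichetti et al. (2026) allow arbitrary weights, but use uncorrupted queries chosen by the learner. Agarwal et al. (2020) and Datar et al. (2022) study corrupted pairwise comparisons. The closest results are below.

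| Work | Model | Error | Samples |
|---|---|---|---|
| Cao et al. (2026), Lemma 4 | top-$m$ PL, range $B$ | $e^{4B}D^4\sqrt{\epsilon/m}$ ($\ell_2$, preferences) | large-sample limit |
| Liu and Moitra (2023) | Mallows | $\epsilon\log(1/\epsilon)$ (TV) | $\tilde O(D^2/\epsilon^2)$ |
| Arulandu et al. (2025) | $D$ independent bits | $\epsilon\log(1/\epsilon)$ (TV) | $\mathrm{poly}(D/\epsilon)$ |
| **This paper** | every top-$m$ PL | $\epsilon\log(1/\epsilon)$ (TV) | $\tilde O(D/\epsilon^2)$ |

We borrow several tools. Reweighting samples under a second-moment constraint goes back to Diakonikolas et al. (2016). Liu and Moitra alternate between improving a model and improving its covariance. Arulandu et al. use a mixed $\ell_1/\ell_2$ description of total variation for product distributions. Combining minimax duality with Gaussian rounding follows Diakonikolas, Kane and Pensia (2020). We also use Schoenberg's Gaussian embedding and restart arguments of John–Nirenberg type. The new ingredients are the curvature theorem, the tests of Section 5.1, and the resulting Newton method with continuation in the list length.

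## 3 Problem Formulation

### 3.1 Top-m Queries

**Lists.** Fix $D\ge2$ and $1\le m\le D$. For weights $q\in(0,\infty)^D$ and $R\subseteq[D]$, let $q(R)=\sum_{i\in R}q_i$ and $q_R(i)=\mathbf 1\{i\in R\}q_i/q(R)$. A list $\sigma=(\sigma_1,\dots,\sigma_m)$ has probability
$$Q(\sigma)=\prod_{j=1}^m q_{R_j}(\sigma_j),\qquad R_j=[D]\setminus\{\sigma_1,\dots,\sigma_{j-1}\}.$$
The true weights are $p_i=e^{c_i}$, where $c$ is the preference vector, and the true law is $P$.

**States.** A *state* is a set $R$ with $|R|>D-m$. We write $Q^R$ for the law of the draws made from $R$ until $D-m$ items remain. It is the law of the rest of a list, given any prefix that leaves $R$.

**Scores.** For $v\in\mathbb R^D$, let $\bar v_R=\sum_iq_R(i)v_i$ and $f_v(\sigma)=\sum_j(v_{\sigma_j}-\bar v_{R_j})$. The signed measure $f_vQ$ is the derivative at $t=0$ of the law with weights $q_ie^{tv_i}$. Since $f_v$ is a sum of martingale differences,
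$$\mathbb E_Qf_v^2=\sum_{i<k}F_{ik}(v_i-v_k)^2,\qquad F_{ik}=\mathbb E_Q\sum_jq_{R_j}(i)q_{R_j}(k).$$

**Conventions.** The norm $\|\cdot\|$ is the $\ell_1$ norm, so $\|P-Q\|$ is twice the total variation distance. The Euclidean norm is $|\cdot|$. The letter $C$ denotes absolute constants. Items are always relabelled so that the candidate weights satisfy $q_1\ge\dots\ge q_D$, and $U_k=\{k,\dots,D\}$.

### 3.2 Contamination Model

An adversary inspects $n$ independent lists from $P$ and replaces at most $\epsilon n$ of them arbitrarily. The learner knows $\epsilon$, which is below a small absolute constant $\epsilon_0$. Put $L=\log(1/\epsilon)$.

In the *relabelling model* of Cao et al., each list is drawn, with probability $\epsilon$, from an adversarial permutation of $c$. By a Chernoff bound, our model with $2\epsilon$ covers theirs. It likewise covers sampling from any law within total variation $\epsilon$ of $P$.

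## 4 Warm up: The Geometry of PL Laws

### 4.1 Closeness Survives Conditioning

Two close distributions can be far apart after conditioning on a rare prefix. For PL laws this cannot happen, because every such conditional law is also a marginal.

**Lemma 1.** *For every state $R$ and every $v$,*
$$\|P^R-Q^R-f_vQ^R\|\le\|P-Q-f_vQ\|,\qquad \mathbb E_{Q^R}f_v^2\le\mathbb E_Qf_v^2 .$$
*In particular, $\|P^R-Q^R\|\le\|P-Q\|$.*

This lets us restart any argument at a stopping time. Define
$$u_i=\frac{p_i}{q_i},\qquad\alpha_R=\frac{p(R)}{q(R)},\qquad d_R(i)=\frac{u_i}{\alpha_R}-1,\qquad d_j=d_{R_j}(\sigma_j).$$
The likelihood ratio of the first $j$ draws is $\Lambda_j=\prod_{l\le j}(1+d_l)$. Let $H_\delta$ be the Huber function, equal to $x^2$ for $|x|\le\delta$ and to $2\delta|x|-\delta^2$ otherwise.

**Lemma 2.** *If $\delta=\|P-Q\|\le1/8$, then for every state $R$,*
$$\sum_iq_R(i)|d_R(i)|\le\delta,\qquad\mathbb E_{Q^R}\sum_jH_\delta(d_j)\le100\delta^2 .$$

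Both lemmas are proved in Appendix B.

> **Insight 1: Distance controls every stage.** The distance between two PL laws bounds their disagreement after every prefix, however unlikely.

### 4.2 Is a Linear Approximation Sufficient?

A Newton method needs $P-Q$ to be close to some $f_vQ$. The obvious choice $v=\log(p/q)$ fails, since close laws can give a rare event probabilities with an enormous ratio. A different choice always works.

Call $v$ *admissible* if
$$\bar v_{[D]}=0,\qquad \bar v_{U_{k+1}}-\bar v_{U_k}\ge-2\ \ (k<m),\qquad v_i-\bar v_{U_{i\wedge m}}\ge-2\ \ (i\le D).$$
These linear constraints keep small choice probabilities from shrinking quickly in direction $v$.

**Theorem 1 (Bounded Curvature).** *For all $D,m$ and all PL laws $P,Q$, some admissible $v$ satisfies*
$$\|P-Q-f_vQ\|\le C\|P-Q\|^2 .$$

See Appendix C for the proof.

> **Insight 2: PL is uniformly flat.** The family is nearly linear within a radius that does not depend on $D$, $m$ or the weights.

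## 5 PL-Newton: Learning from Corrupted Queries

The algorithm fits the first entry of the lists, then the first two, and so on. Each fit provides a starting point for the next, and Newton steps then restore the accuracy. Errors therefore do not accumulate over the $m$ stages.

Set
$$\zeta_*=\epsilon^8/D^3,\qquad W=2D/\zeta_*,\qquad\tau=\epsilon/(8D^2W^2).$$
To *round* $q$, rescale its largest weight to $1$ and round every weight down to an integer power of $1+\tau^2$.

**Algorithm 1 (PL-Newton).** Start from equal weights. For $j=1,\dots,m$, truncate all lists to length $j$ and do the following, with $j$ in place of $m$ in every definition.

1. Lengthen the model from $j-1$ to $j$ entries (Section 5.3).
2. Floor and round its weights (Section 5.3).
3. Take $\lceil2L/\tau\rceil$ robust Newton steps (Section 5.2).

### 5.1 Level-Wise Tests

The *level* of a state is $\ell(R)=\lfloor\log_2q(R)\rfloor$. Let
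$$\mathcal I=\{(\ell,i)\in\mathbb Z\times[D]:\ \tau2^\ell\le q_i<2^{\ell+1}\},$$
so that $|\mathcal I|=O(D\log(D/\epsilon))$. A list has the feature vector $\phi\in\mathbb R^{\mathcal I}$ given by
$$\phi_{\ell i}(\sigma)=\sum_{j:\,\ell(R_j)=\ell}\big(\mathbf 1\{\sigma_j=i\}-q_{R_j}(i)\big).$$
Put $\Sigma=\mathbb E_Q\phi\phi^\top$, and define the matrix $J$ by $Jv=\mathbb E_Q[\phi f_v]$. By simulating $Q$, we compute $\hat F,\hat\Sigma,\hat J$ with entrywise error at most $\tau/|\mathcal I|^2$. The lemmas below assume this accuracy.

A *test* is a family $(a_{\ell i})_{(\ell,i)\in\mathcal I}$ of Euclidean vectors for which there are vectors $y_1,\dots,y_D$ with
$$|a_{\ell i}|\le1,\quad|y_i|\le1,\quad|a_{\ell i}-a_{\ell k}|\le|y_i-y_k|,\quad\sum_{i<k}\hat F_{ik}|y_i-y_k|^2\le1 .$$
Its statistic is $Z_a=\sum a_{\ell i}\phi_{\ell i}$. The Gram matrices of tests form a compact convex set $\mathcal M$ with a semidefinite description. Define
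$$\|z\|_*=\max\{\langle a,z\rangle:\ a\in\mathbb R^{\mathcal I},\ aa^\top\in\mathcal M\}.$$

**Lemma 3 (Tests concentrate).** *For every test $a$, every PL law $P$ with $\|P-Q\|\le1/4$, and every $t\ge0$,*
$$P(|Z_a|>5t+3)\le2^{-t},\qquad\sum_\sigma|Z_a(\sigma)|^2\,|P(\sigma)-Q(\sigma)|\le C\|P-Q\| .$$

**Lemma 4 (Tests detect every direction).** *For every $w\in\mathbb R^D$,*
$$\|f_wQ\|\le C\big(\|Jw\|_*+D^2\tau\|w\|_\infty\big).$$

Appendix D contains the proofs.

### 5.2 Robust Newton Step

Let $\phi_1,\dots,\phi_n$ be the features of the observed lists. One step has three parts.

1. Among $\omega\in[0,1]^n$ with $\sum_t\omega_t\ge(1-6\epsilon)n$, minimize
$$\max_{M\in\mathcal M}\Big\langle M,\ \frac1n\sum_t\omega_t\phi_t\phi_t^\top-\hat\Sigma\Big\rangle.\tag{1}$$
Put $\hat\mu=\frac1n\sum_t\omega_t\phi_t$.
2. Find an admissible $\hat v$ minimizing $\|\hat J\hat v-\hat\mu\|_*$.
3. Replace $q_i$ by $q_ie^{\tau\hat v_i}$ and round.

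Both minimizations are convex and are solved to additive accuracy $\epsilon$.

We work on the *good event* that all simulations are accurate and that the lists before corruption satisfy two conditions.

- **(G1)** Take any list length and any rounded $q$ with all weights at least $\zeta_*^D$. The empirical frequency with which $\phi$ lies in any open half-space is within $\epsilon/L^4$ of its probability.
- **(G2)** Take any state $U$ and any $U'\subseteq U$. The empirical frequency with which the first listed element of $U$ lies in $U'$ is within $\epsilon$ of $p_U(U')$.

The *margin* $\zeta(q)$ is the smallest of the ratios $q(U_{k+1})/q(U_k)$ for $k<m$ and $q_i/q(U_{i\wedge m})$ for $i\le D$. A rounded $q$ with $\zeta(q)\ge\zeta_*$ has all weights at least $\zeta_*^D$, so (G1) applies to it.

In the next two lemmas, the good event holds, $q$ is rounded, $\zeta(q)\ge\zeta_*$, and $\delta=\|P-Q\|$ is at most a small absolute constant $\delta_0$.

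**Lemma 5.** $\|\hat\mu-\mathbb E_P\phi\|_*\le C(\epsilon L+\sqrt{\epsilon\delta})$.

**Lemma 6.** *The weights $q'$ after one step satisfy*
$$\|P-Q'\|\le(1-\tau/2)\delta+C\tau\epsilon L,\qquad\zeta(q')\ge\min\{e^{-3\tau}\zeta(q),\,1/(2D)\}.$$

See Appendix E for the proofs.

### 5.3 Continuation in the List Length

Write $P_j,Q_j$ for the laws of the first $j$ entries.

**Lengthening.** Estimate by simulation, to within $\sqrt\epsilon$, the probability that a list from $Q_{j-1}$ meets $U=U_j$. If the estimate exceeds $2\sqrt\epsilon$, keep $q$. Otherwise take the empirical law of the first listed element of $U$, and mix it with an $\epsilon$ fraction of the uniform law on $U$. Call the result $\hat r$, and set $q_i\leftarrow q(U)\hat r_i$ for $i\in U$.

**Flooring.** After sorting again, the weights are determined up to scale by the ratios $q_{k+1}/q_k$ for $k<j$ and $q_i/q_j$ for $i>j$. Replace each ratio by its maximum with $\epsilon/D^2$.

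**Lemma 7.** *On the good event, suppose $\|P_{j-1}-Q_{j-1}\|\le\delta$. After lengthening, flooring and rounding,*
$$\|P_j-Q_j\|\le3\delta/\sqrt\epsilon+15\sqrt\epsilon,\qquad\zeta(q)\ge\epsilon/(2D^3).$$

### 5.4 Theoretical Guarantees

**Theorem 2 (Robust Learning of Every PL Model).** *There are absolute constants $C,\epsilon_0>0$ such that the following holds for all $D$, all $m$, all positive weights, all $\epsilon\le\epsilon_0$ and all $\rho\in(0,1)$. Given an $\epsilon$-corrupted sample of size*
$$n\ge C\,\frac{D\log(D/\epsilon)+\log(1/\rho)}{\epsilon^2}\,\log^8\frac1\epsilon,$$
*PL-Newton runs in time $\mathrm{poly}(n)$. With probability at least $1-\rho$, it returns a PL law $Q$ with*
$$\|P-Q\|\le C\epsilon\log(1/\epsilon).$$

**Corollary 1 (Preferences).** *Suppose also that $c\in[0,B]^D$, and let $c^0$ be $c$ minus its mean. From the output and $B$ one can compute $\hat c$ with*
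$$\frac1D\|\hat c-c^0\|\le Ce^{3B/2}\,\frac{\epsilon\log(1/\epsilon)}{\sqrt m}.$$

Lemma 7, Theorem 2 and Corollary 1 are proved in Appendix F.

**Discussion.** By Lemma 1, the output also predicts the choice from every state to within $C\epsilon L$. With full rankings this covers all menus simultaneously.

In the bandit model of Cao et al., Corollary 1 bounds $|\langle\hat c-c^0,\mu\rangle|/D$ for every arm mean $\mu\in[0,1]^D$. Thus the $1/\sqrt m$ benefit of longer queries survives a constant corruption rate. The common shift of $c$ must still be learned from bandit feedback, as they showed.

## 6 Lower Bounds

**Theorem 3.** *In the relabelling model, for all $D,m,n$ and every estimator $\hat Q$, the supremum of $\mathbb E\|\hat Q-P\|$ over weights and adversaries is at least $\epsilon/2$.*

*Proof.* Compare the weights $(\frac34,\frac14,t,\dots,t)$ and $(\frac34-\frac\epsilon2,\frac14+\frac\epsilon2,t,\dots,t)$. The adversary swaps the first two objectives in the first instance and does nothing in the second. As $t\to0$, the two laws of the observed sample have the same limit, while the distance between the clean laws tends to $\epsilon$. The triangle inequality gives the claim. ∎

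For $D=2$ no limit is needed and the preferences are bounded. So consistent estimation is impossible in general at every fixed $\epsilon>0$, including below the threshold $1/2$ discussed by Cao et al.

**Product distributions.** Encode $d$ bits as a full ranking of $d$ consecutive pairs, with bit $s$ deciding the order inside pair $s$. A product law with means $\pi_s$ is the limit, as $M\to\infty$, of PL laws that give pair $s$ the weights $M^{-s}(\pi_s,1-\pi_s)$. Conversely, under any PL law the orders inside disjoint pairs are independent.

Theorem 2 is uniform in the weights, so it passes to this limit. It learns every binary product distribution to error $O(\epsilon L)$ from $\tilde O(d/\epsilon^2)$ corrupted samples. Arulandu et al. obtain this error with a polynomial sample size.

**Computation.** Theorem 1.10 of Arulandu et al. concerns statistical query algorithms that learn product distributions to error $o(\epsilon L/\log L)$. Any such algorithm needs $d^{\omega(1)}$ queries or a query of tolerance $d^{-\omega(1)}$. By the encoding, the same holds for learning PL models from full rankings.

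**Samples.** Even without corruption, error $\gamma$ requires $\Omega(D/\gamma^2)$ lists when $m=1$. This is the classical bound for categorical distributions.

## 7 Conclusion

Every PL model can be learned efficiently from corrupted top-$m$ lists, with near-optimal error and sample size. The underlying reason is that its conditional laws are also marginals. This gives concentration and bounded curvature with absolute constants, which reduces robust learning to a sequence of convex problems.

## A Limitations and Future Work

The running time is a polynomial of high degree, and the constants are not optimized. The learner needs an upper bound on $\epsilon$. A factor $\log\log(1/\epsilon)$ separates the error from the statistical query bound. The results concern estimation, and no regret bound is claimed.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the standard clock representation. Give item $i$ an independent exponential clock of rate $q_i$. The first $m$ items to ring have law $Q$.

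At least $|R|-(D-m)$ of these items lie in $R$. Let $\pi$ delete the items outside $R$ and keep that many of the rest. Then $\pi$ maps $Q$ to $Q^R$ for every choice of weights. Differentiating, it maps $f_vQ$ to $f_vQ^R$.

Push-forward contracts the $\ell_1$ norm, which gives the first inequality. The score under $Q^R$ is a conditional expectation of the score under $Q$, which gives the second. ∎

**Proof of Lemma 2.** The first sum equals $\|p_R-q_R\|$, which is at most $\delta$ by Lemma 1.

For the second, start from $R$. Let $\kappa$ be the first $j$ with $|\Lambda_j-1|>4\delta$, or the end of the list if there is none. By Lemma 1 and Doob's inequality, $\mathbb E|\Lambda_\kappa-1|\le\delta$, and $\kappa$ precedes the end with probability at most $1/4$.

The function $\Phi=H_{8\delta}$ is convex, with second derivative $2$ on $(-8\delta,8\delta)$. Hence for $|x|\le4\delta$,
$$\Phi(x+y)-\Phi(x)-\Phi'(x)y\ge H_\delta(y).$$
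Apply this for $j\le\kappa$ with $x=\Lambda_{j-1}-1$ and $y=\Lambda_{j-1}d_j$. The linear term has mean zero. Since $\Lambda_{j-1}\ge1/2$, we have $H_\delta(y)\ge H_\delta(d_j)/4$. Therefore
$$\mathbb E\sum_{j\le\kappa}H_\delta(d_j)\le4\,\mathbb E\,\Phi(\Lambda_\kappa-1)\le64\delta^2 .$$
Let $X$ be the maximum over states of the expectation in the lemma. Restarting at $\kappa$ gives $X\le64\delta^2+X/4$, so $X\le100\delta^2$. ∎

## C Proof of Theorem 1

If $\delta=\|P-Q\|$ is zero or exceeds an absolute constant, then $v=0$ works. So fix a large absolute constant $K$, put $\eta=K\delta$, and assume that $\eta$ is small. Probabilities refer to $Q$. We often use that $|\log x|>\theta$ implies $|x-1|\ge\theta/2$ when $\theta\le1$.

**Step 1 (Consequences of Lemma 2).** If $R$ is a state and $\emptyset\ne R'\subseteq R$, summing $q_R(i)d_R(i)$ over $R'$ gives
$$q_R(R')\,|\alpha_{R'}/\alpha_R-1|\le\delta.\tag{2}$$
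For $|x|\ge\theta\ge\delta$ we have $H_\delta(x)\ge\delta\theta$. So
$$\mathbb E\,\#\{j:|d_j|\ge\theta\}\le100\delta/\theta.\tag{3}$$

Let $U\subseteq R$ be states. A list started from $R$ must meet $U$. Let $R^\dagger$ be the state from which it first draws an item of $U$. Given $R^\dagger$, that item has law $q_U$, so the corresponding $d_j$ has mean $\alpha_U/\alpha_{R^\dagger}-1$. By Jensen's inequality, for $\theta\ge\delta$,
$$Q^R\big(|\alpha_U/\alpha_{R^\dagger}-1|\ge\theta\big)\le100\delta/\theta.\tag{4}$$

Finally, let $x_j$ be adapted with $|x_j|\le\gamma|d_j|$. Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ draws. Bounding the terms with $|d_j|\le\delta$ in $L^2$ and the others in $L^1$ gives
$$\mathbb E\Big|\sum_j(x_j-\mathbb E_{j-1}x_j)\Big|\le10\gamma\delta+200\gamma\delta.\tag{5}$$

**Step 2 (The heaviest remaining item nearly determines $\alpha_R$).** We claim that states with $\min R=\min R'$ satisfy
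$$|\log(\alpha_R/\alpha_{R'})|\le C\delta\le\eta/12.\tag{6}$$

Let $k=\min R$, so $k\le m$. Put $U=\{k\}\cup U_m$ and $R^+=R\cup U_m$. Since $U_m$ is the lightest state, $q(R)\ge q(R^+)/2$. By (2), $|\alpha_R/\alpha_{R^+}-1|\le2\delta$.

Start a list from $R^+$ and define $R^\dagger$ as in (4). Every item of $R^+$ has weight at most $q_k\le q(U)$, so it lies in $R^\dagger$ with probability at least $1/2$. Hence $q(R^\dagger)\ge q(R^+)/4$ with probability at least $1/3$. In that case (2) gives $|\alpha_{R^\dagger}/\alpha_{R^+}-1|\le4\delta$.

By (4), $|\alpha_U/\alpha_{R^\dagger}-1|<400\delta$ with probability at least $3/4$. Some outcome has both properties, so $|\log(\alpha_R/\alpha_U)|\le C\delta$. As $U$ depends only on $k$, (6) follows for large $K$.

**Step 3 (The direction $v$).** Let $k_0=1$. Given $k_s$, put $V_s=U_{k_s}$ and $\beta_s=\alpha_{V_s}$. Let $k_{s+1}$ be the least $k\in(k_s,m]$ with $|\log(\alpha_{U_k}/\beta_s)|>\eta$. Stop when there is none, and let all later $V_s$ be empty.

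*Block $s$* is $V_s\setminus V_{s+1}$. A state belongs to the block that contains its minimum. By (6) and (2),
$$|\log(\alpha_R/\beta_s)|\le2\eta\ \text{ for $R$ in block $s$},\qquad q(V_{s+1})/q(V_s)\le2/K.\tag{7}$$

Define $h$ on $(0,\infty)$ by $h(1)=0$, with $h'(x)$ equal to $1/x$ clipped to $[e^{-5\eta},e^{5\eta}]$. Then $h(x)=\log x$ whenever $|\log x|\le5\eta$, and $h\ge-e^{5\eta}$. Set
$$b_0=0,\qquad h_s(x)=b_s+h(x/\beta_s),\qquad b_{s+1}=h_s(\beta_{s+1}),$$
and let $v_i=h_s(u_i)$ for $i$ in block $s$.

Call $s$ *mild* if block $s+1$ exists and $|\log(\beta_{s+1}/\beta_s)|\le3\eta$. The *far set* of a state in block $s$ is $V_{s+2}$ if $s$ is mild, and $V_{s+1}$ otherwise. A draw is *far* if it lies in the far set of the current state.

Far sets can only shrink along a list. So, up to and including the first far draw, the current state contains its far set.

**Step 4 (The error of one draw).** For a state $R$ in block $s$, put
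$$e_R(i)=v_i-h_s(\alpha_R)-d_R(i).$$
Suppose that $s'=s$, or that $s$ is mild and $s'=s+1$. Then $h_{s'}(\alpha_R)=h_s(\alpha_R)$, because $h$ equals the logarithm at all the arguments involved. Also $\alpha_Rh_{s'}'\in[e^{-10\eta},e^{10\eta}]$. Integrating, for all $x>0$,
$$\big|h_{s'}(x)-h_s(\alpha_R)-(x/\alpha_R-1)\big|\le C\eta\,|x/\alpha_R-1|.\tag{8}$$
In particular, $|e_R(i)|\le C\eta|d_R(i)|$ for every $i\in R$ outside the far set.

Now suppose that $R$ contains its far set $V_t\neq\emptyset$, and put $Y_R=\beta_t/\alpha_R-1$. For $i\in V_t$ we have $1+d_R(i)=(1+Y_R)(1+d_{V_t}(i))$. Hence
$$e_R(i)=e_{V_t}(i)+\big[h_{t-1}(\beta_t)-h_s(\alpha_R)-Y_R\big]-Y_R\,d_{V_t}(i).$$
Let $\Xi=\max_s\sum_iq_{V_s}(i)|e_{V_s}(i)|$. By (8) and Lemma 2,
$$\sum_iq_{V_t}(i)|e_R(i)|\le\Xi+C\eta|Y_R|.\tag{9}$$
Together with (2), this gives
$$\sum_iq_R(i)|e_R(i)|\le C\eta\delta+q_R(V_t)\,\Xi,\tag{10}$$
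which also holds when the far set is empty. Taking $R=V_s$ and using (7) shows that $\Xi\le C\eta\delta$.

Next take $R=U_k$ in (10), where $k\le m$ lies in block $s$. This gives $\bar v_{U_k}=b_s+O(\eta)$. Since $h\ge-e^{5\eta}$, the inequalities that define admissibility hold. Subtracting $\bar v_{[D]}$, which does not change $f_v$, makes $v$ admissible.

**Step 5 (Far draws are rare).** Let $Y=Y_R$ at the first far draw, and $Y=0$ if there is none. Given the past, that draw has law $q_{V_t}$, so its $d_j$ has mean $Y$. By Jensen's inequality, $\mathbb EH_\delta(Y)\le100\delta^2$. Hence
$$\mathbb E|Y|\le101\delta,\qquad Q(|Y|\ge\eta/2)\le200/K.\tag{11}$$

When $V_{s+1}\ne\emptyset$, let $E_s$ be the event that the first item of $V_{s+1}$ is drawn from a state with minimum at most $k_s$. Suppose the first far draw is made from block $s$. If $s$ is not mild, then $|Y|\ge\eta/2$ by (7). If $s$ is mild, then $E_{s+1}$ occurs. It remains to bound $\sum_sQ(E_s)$.

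Fix $s$ and use the clocks. Let $R(x)$ be the set of items that have not rung by time $x$. Let $T$ be the first time at which either some item of $V_{s+1}$ has rung or all of $1,\dots,k_s$ have rung. The first ring in $V_{s+1}$ has hazard rate $q(V_{s+1})$. So for any family $\mathcal R$ of states,
$$Q(E_s\text{ occurs from a state in }\mathcal R)=q(V_{s+1})\,\mathbb E\int_0^T\mathbf 1\{R(x)\in\mathcal R\}\,dx.\tag{12}$$

Let $g(x)$ be the indicator that $|\beta_s/\alpha_{R(x)\cup V_s}-1|\ge\eta/8$. For $x<T$, the sets $R(x)$ and $R(x)\cup V_s$ are states with the same minimum. By (6), $|\log(\alpha_{R(x)}/\beta_s)|>\eta/3$ therefore implies $g(x)=1$.

Put $\lambda=q(V_s)$. At any time $x_0$, apply (4) to the state $R(x_0)\cup V_s$, with $U=V_s$ and fresh clocks on $V_s$. This gives
$$\mathbb E\Big[\int_{x_0}^\infty\lambda e^{-\lambda(x-x_0)}g(x)\,dx\ \Big|\ \text{rings up to time }x_0\Big]\le800/K .$$
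Integrate over $x_0$ against the sum of a point mass $1/\lambda$ at $0$ and the adapted measure $\mathbf 1\{x_0<T\}dx_0$. Each $x<T$ receives total weight $1$. Hence
$$\mathbb E\int_0^Tg(x)\,dx\le\frac{800}K\Big(\frac1\lambda+\mathbb ET\Big)\le\frac{1600}K\,\mathbb ET .$$
The last inequality holds because $T$ is no earlier than the first ring in $V_s$.

By (12), given $E_s$, the state from which $V_{s+1}$ is entered satisfies $|\log(\alpha_R/\beta_s)|\le\eta/3$ except with probability $1600/K$. The entering item $i$ has law $q_{V_{s+1}}$. By (7) and Lemma 2, it lies in block $s+1$ and satisfies $|\log(u_i/\beta_{s+1})|\le\eta/3$ except with probability $8/K$.

Recall that $|\log(\beta_{s+1}/\beta_s)|>\eta$. So, given $E_s$, with probability at least $1/2$ an item of block $s+1$ is drawn with $|d_j|\ge\eta/6$. Different values of $s$ give different draws. By (3), $\sum_sQ(E_s)\le1200/K$. With (11), a far draw occurs with probability at most $1400/K$.

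**Step 6 (Restarting).** Let $\kappa$ be the first $j$ at which the draw is far or $|\Lambda_j-1|>\eta$. Let $\kappa=m$ if there is none. By Step 5 and Doob's inequality, $Q(\kappa<m)\le1401/K\le1/2$.

Put $e_j=e_{R_j}(\sigma_j)$, and let $f_{v,\kappa}$ be the score of the first $\kappa$ draws. The score of draw $j$ is $d_j+e_j-\mathbb E_{j-1}e_j$. Hence
$$\Lambda_\kappa-1-f_{v,\kappa}=\sum_{j\le\kappa}(\Lambda_{j-1}-1)d_j-\sum_{j\le\kappa}(e_j-\mathbb E_{j-1}e_j).$$
Split $e_j$ according to whether the draw is far. By (5) and (8), the first sum and the non-far part have expected absolute value at most $C\eta\delta$. There is at most one far draw up to $\kappa$. By (9) and (11), the far part contributes at most $2(\Xi+C\eta\,\mathbb E|Y|)\le C\eta\delta$.

Let $\Lambda'$ and $f'_v$ be the likelihood ratio and the score of the draws after $\kappa$. Then
$$\Lambda_m-1-f_v=(\Lambda_\kappa-1-f_{v,\kappa})+(\Lambda_\kappa-1)(\Lambda'-1)+(\Lambda'-1-f_v').$$
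Write $X=\|P-Q-f_vQ\|$. Applying Lemma 1 at time $\kappa$ gives $X\le C\eta\delta+\delta^2+X/2$. Thus $X\le C\delta^2$. ∎

## D Proofs of Lemmas 3 and 4

Extend each test by zero outside $\mathcal I$. In a state $R$ of level $\ell$, call $i\in R$ *omitted* if $(\ell,i)\notin\mathcal I$. An omitted item has $q_i<\tau q(R)$. So the omitted items have total $q_R$-probability at most $D\tau$.

**Proof of Lemma 3.** Under any $Q^R$, the partial sums of $Z=Z_a$ form a martingale with increments of norm at most $2$. The conditional variance of increment $j$ is at most
$$\sum_{i<k}q_{R_j}(i)q_{R_j}(k)|y_i-y_k|^2+D\tau .$$
Apply Lemma 1 to each coordinate of $y$. This gives
$$\mathbb E_{Q^R}|Z|^2\le\sum_{i<k}F_{ik}|y_i-y_k|^2+D^2\tau\le2 .$$
By Doob's inequality, a partial sum exceeds $3$ in norm with $Q^R$-probability at most $2/9$. Put $\delta=\|P-Q\|$. By Lemma 1, the $P^R$-probability is at most $2/9+\delta\le1/2$.

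Cut the list into segments, closing a segment as soon as its own sum exceeds $3$ in norm. There are $N$ closed segments and one final open segment, possibly empty. Then $|Z|\le5N+3$ and $P(N\ge t)\le2^{-t}$ for integers $t$. This proves the tail bound.

On $\{N=t\}$, factor $P(\sigma)$ and $Q(\sigma)$ into the conditional probabilities $P^{(l)},Q^{(l)}$ of the $t+1$ segments. Then
$$|P(\sigma)-Q(\sigma)|\le\sum_{l=1}^{t+1}\Big(\prod_{l'<l}P^{(l')}\Big)\,\big|P^{(l)}-Q^{(l)}\big|\,\prod_{l'>l}Q^{(l')} .$$
Sum over the segments from last to first. Segment $l$ contributes a factor at most $\delta$, by Lemma 1. Every other closed segment contributes at most $1/2$, and an open one at most $1$. So the sum in the lemma is at most
$$\delta\sum_{t\ge0}(5t+3)^2(t+1)2^{1-t}=C\delta.\qquad∎$$

**Proof of Lemma 4.** By homogeneity, assume $\|f_wQ\|=1$. Put $z_j=w_{\sigma_j}-\bar w_{R_j}$ and $A=\mathbb E_Q\sum_j\min(z_j^2,|z_j|)$. Apply Lemma 2 to $p_i=q_ie^{tw_i}$ and let $t\to0$. This gives
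$$\sum_iq_R(i)|w_i-\bar w_R|\le1\ \text{ for all states }R,\qquad A\le100.\tag{13}$$
Splitting the increments as in (5) gives $1=\mathbb E_Q|f_w|\le\sqrt A+2A$. Hence $A\ge1/4$.

Two states of the same level each carry at least a third of the weight of their union. By (13), their means $\bar w_R$ differ by at most $6$. Let $t_\ell$ be the mean of one state of level $\ell$, or $0$ if there is none. Let $g_\ell(x)$ be $x-t_\ell$ clipped to $[-7,7]$, and set $a_{\ell i}=g_\ell(w_i)/560$.

We check that $a$ is a test. The Gaussian kernel is positive semidefinite, so there are unit vectors $\xi_i$ with $\langle\xi_i,\xi_k\rangle=e^{-(w_i-w_k)^2}$. They satisfy
$$\min\{1,(w_i-w_k)^2\}\le|\xi_i-\xi_k|^2\le2\min\{1,(w_i-w_k)^2\}.$$
With $y_i=\xi_i/40$, we get $|a_{\ell i}-a_{\ell k}|\le|y_i-y_k|$. Comparing both $w_i$ and $w_k$ with $\bar w_{R_j}$ gives
$$\sum_{i<k}F_{ik}\min\{1,(w_i-w_k)^2\}\le2A .$$
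So $\sum_{i<k}F_{ik}|y_i-y_k|^2\le1/4$, and the same sum with $\hat F$ is at most $1$.

For every state $R$ of level $\ell$, the function $g_\ell$ is nondecreasing and has slope $1$ on $[\bar w_R-1,\bar w_R+1]$. Therefore
$$\sum_iq_R(i)\,g_\ell(w_i)(w_i-\bar w_R)\ge\sum_iq_R(i)\min\{(w_i-\bar w_R)^2,|w_i-\bar w_R|\}.$$
Sum over the draws and account for the omitted items. This yields
$$\langle a,Jw\rangle=\mathbb E_Q[Z_af_w]\ge A/560-2D^2\tau\|w\|_\infty .$$
Since $A\ge1/4$, the lemma follows. ∎

## E Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** We first show that the optimal value of (1) is at most $C(\delta+\epsilon L^2)$. By the minimax theorem, it suffices to find a suitable $\omega$ for each fixed $M\in\mathcal M$.

Write $|Z|^2=\phi^\top M\phi$. Let $g\sim N(0,M)$ be independent of the list, and put $X=\langle g,\phi\rangle$. Given the list, $X\sim N(0,|Z|^2)$. Let $\hat P$ be the empirical law before corruption.

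Lemma 3 gives $P(|Z|>L^{4/3})\le\epsilon/2$. With the Gaussian tail bound, $P(|X|>L^2)\le\epsilon$. Applying (G1) for each $g$ and averaging gives
$$\hat P(|Z|>L^2)\le4\hat P(|X|>L^2)\le5\epsilon .$$

Let $\omega$ be the indicator of the unaltered lists with $|Z|\le L^2$. It is feasible. On these lists, $|Z|^2\le\mathbb E_g\min(X^2,L^6)+\epsilon$. By (G1) and Lemma 3,
$$\frac1n\sum_t\omega_t\phi_t^\top M\phi_t\le\mathbb E_P|Z|^2+2\epsilon L^2+\epsilon\le\langle M,\hat\Sigma\rangle+C(\delta+\epsilon L^2).$$
This bounds the optimal value.

Now let $\nu$ be the measure that puts mass $\omega_t/n$ on observed list $t$, for the computed $\omega$. Let $Z=Z_a$ for a scalar test $a$. The bound just proved and Lemma 3 give
$$\nu(Z^2)\le\mathbb E_PZ^2+C(\delta+\epsilon L^2).$$

Let $\bar Z$ be $Z$ clipped at $\pm CL$. By Lemma 3, the constant can be chosen so that $P(Z\ne\bar Z)$, $\mathbb E_P|Z-\bar Z|$ and $\mathbb E_P(Z^2-\bar Z^2)$ are all at most $\epsilon$. The measures $\nu$ and $P$ differ by at most $8\epsilon$ on half-spaces. Integrating tails gives
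$$|\nu(\bar Z)-\mathbb E_P\bar Z|\le C\epsilon L,\qquad|\nu(\bar Z^2)-\mathbb E_P\bar Z^2|\le C\epsilon L^2,\qquad\nu(Z\ne\bar Z)\le C\epsilon .$$
It follows that $\nu((Z-\bar Z)^2)\le\nu(Z^2-\bar Z^2)\le C(\delta+\epsilon L^2)$. By Cauchy–Schwarz, $\nu(|Z-\bar Z|)\le C(\sqrt{\epsilon\delta}+\epsilon L)$. So the same bound holds for $|\nu(Z)-\mathbb E_PZ|$, uniformly in $a$. ∎

**Proof of Lemma 6.**

*Size of admissible vectors.* Split $U_k$ into $\{k\}$ and $U_{k+1}$ for $k<m$, and split $U_m$ into singletons. At each split, every part has conditional probability at least $\zeta_*$. The changes in $\bar v$ average to zero and are at least $-2$, so each is at most $2/\zeta_*$. Every item is reached within $m$ splits. Hence $\|v\|_\infty\le W$ for every admissible $v$.

*Accuracy of the direction.* Let $v^*$ be given by Theorem 1, and put $\Delta=P-Q-f_{v^*}Q$. Differentiating Lemma 3 gives $\mathbb E_Q[Z_a^2|f_{v^*}|]\le C\|f_{v^*}Q\|\le C\delta$. Thus $\sum_\sigma Z_a^2|\Delta|\le C\delta$. Since $\mathbb E_QZ_a=0$, Cauchy–Schwarz gives
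$$\langle a,\mathbb E_P\phi-Jv^*\rangle=\sum_\sigma Z_a\Delta\le\sqrt{C\delta\,\|\Delta\|}\le C\delta^{3/2}.$$

Replacing $\hat J$ by $J$ changes the objective at any admissible vector by at most $D\tau W\le\epsilon$. So near-optimality of $\hat v$ and Lemma 5 give
$$\|J(\hat v-v^*)\|_*\le C(\epsilon L+\sqrt{\epsilon\delta}+\delta^{3/2}).$$
Apply Lemma 4 to $\hat v-v^*$ and add $\|\Delta\|$. For small $\delta_0$, the AM–GM inequality yields
$$\|P-Q-f_{\hat v}Q\|\le\delta/2+C\epsilon L.\tag{14}$$

*Progress.* Along the path $q_ie^{t\hat v_i}$, the second derivative of the law is the law multiplied by the squared score minus the sum of its conditional variances. Its norm is at most $2mW^2$. Rounding moves the law by at most $2m\tau^2$. Hence $\|Q'-Q-\tau f_{\hat v}Q\|\le\tau\epsilon$. By (14),
$$\|P-Q'\|\le(1-\tau)\delta+\tau(\delta/2+C\epsilon L).$$

*Margin.* Ignore the common rescaling. For every nonempty set $R$,
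$$\big|\log(q'(R)/q(R))-\tau\bar{\hat v}_R\big|\le\tau^2W^2+\tau^2\le\tau/2 .$$
By admissibility, each ratio in the margin, computed with the old sets, is multiplied by at least $e^{-3\tau}$. Moreover, no ratio of weights changes by more than a factor $2$.

Let $U'_k$ be the sets after sorting again. Then $q'(U'_k)\le q'(U_k)$, so sorting can only reduce denominators. Three cases remain.

- Suppose $U'_{k+1}\ne U_{k+1}$. Then $q(U'_{k+1})\ge\max\{q_k,q(U_{k+1})\}\ge q(U_k)/2$, so the new ratio $q'(U'_{k+1})/q'(U'_k)$ is at least $1/4$.
- An item of new rank at most $m$ is the heaviest in its set, so its ratio is at least $1/D$.
- An item of new rank above $m$ and old rank below $m$ has $q_i\ge q(U_m)/D$, so its ratio is at least $1/(2D)$. ∎

## F Proofs of Lemma 7, Theorem 2 and Corollary 1

**Proof of Lemma 7.** We use the elementary bound
$$\|\mu(\cdot\mid E)-\nu(\cdot\mid E)\|\le2\|\mu-\nu\|/\nu(E).\tag{15}$$
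Let $E$ be the event that the first $j-1$ entries meet $U=U_j$.

Suppose first that $q$ is kept, so that $Q(E)\ge\sqrt\epsilon$. Given $E$, the first listed element of $U$ has law $q_U$ under $Q$ and $p_U$ under $P$. By (15), $\|p_U-q_U\|\le2\delta/\sqrt\epsilon$.

Any other set $R$ of the same size misses some $b\in U$ and contains an item outside $U$, which is at least as heavy as $b$. Then $R\cup\{b\}$ is a state for lists of length $j-1$, and $R$ carries at least half of its weight. Lemma 1 and (15) give $\|p_R-q_R\|\le4\delta$. Therefore
$$\|P_j-Q_j\|\le\delta+\max\{4\delta,2\delta/\sqrt\epsilon\}\le3\delta/\sqrt\epsilon .$$

Suppose instead that $q$ is changed, so that $Q(E)\le3\sqrt\epsilon$. Every list of length $j$ meets $U$, and (G2) gives $\|\hat r-p_U\|\le6\epsilon$. The update preserves $q(U)$, so it preserves the probability of every prefix that avoids $U$. After such a prefix of length $j-1$, the remaining set is $U$. Hence
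$$\|P_j-Q_j\|\le\delta+6\epsilon+P(E)+Q(E)\le2\delta+12\sqrt\epsilon .$$

For a state $R$ with minimum $k$, flooring raises each $q_i/q_k$, $i\in R$, by at most $\epsilon/D^2$. It therefore moves $q_R$ by at most $2\epsilon/D$ and $Q_j$ by at most $2\epsilon$. Afterwards the margin is at least $\epsilon/D^3$. Rounding preserves the order, moves $Q_j$ by at most $\epsilon$, and at most halves the margin. ∎

**Proof of Theorem 2.** On a class of VC dimension $d$, empirical frequencies are uniformly accurate to $\gamma$ with probability $1-\rho'$ once $n\ge C(d+\log(1/\rho'))/\gamma^2$ (Talagrand, 1994).

Half-spaces in $\mathbb R^{\mathcal I}$ have VC dimension $O(D\log(D/\epsilon))$. There are $\exp(O(D\log(D/\epsilon)))$ choices of list length and weights in (G1), and at most $3^D$ events in (G2). All simulated quantities are polynomially bounded, so polynomially many simulations suffice. By a union bound, the good event has probability at least $1-\rho$.

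Let $C_0$ be the constant of Lemma 6. We show by induction that stage $j$ ends with
$$\|P_j-Q_j\|\le(2C_0+1)\epsilon L .$$
This is trivial for $j=0$. By Lemma 7, the Newton steps of stage $j$ start at distance at most $C\sqrt\epsilon L$. For small $\epsilon_0$, both this quantity and $2C_0\epsilon L$ are at most $\delta_0$.

By Lemma 6, the distance stays at most $\delta_0$ throughout the stage. The margin stays at least $e^{-6L-3\tau}\epsilon/(2D^3)\ge\zeta_*$. After $\lceil2L/\tau\rceil$ steps, the distance is at most $e^{-L}\delta_0+2C_0\epsilon L$. This closes the induction.

There are $\mathrm{poly}(D/\epsilon)$ steps, and rounded weights have polynomial bit length. Each step minimizes two convex functions over explicit polytopes of polynomial radius. Their values and subgradients are given by bounded, strictly feasible semidefinite programs. The ellipsoid method therefore gives polynomial running time. ∎

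**Proof of Corollary 1.** Normalize $p$ and the output $q$ to sum to $1$, and let $\delta=\|P-Q\|$. Apply Lemma 2 with the roles of $P$ and $Q$ exchanged, so that now $u=q/p$.

Let $m'=\min\{m,\lceil De^{-B}/8\rceil\}$. For $j\le m'$, a given item is drawn before step $j$ with $P$-probability at most $1/7$. Hence
$$\mathbb E_P|d_j|\ge\frac12\,\mathbb E_P\sum_{i,k\in R_j}\frac{p_ip_k|u_i-u_k|}{p(R_j)q(R_j)}\ge\frac14\sum_{i,k}p_ip_k|u_i-u_k|\ge\frac14\|p-q\| .$$
Since $\|p-q\|\le\delta$, Jensen's inequality gives $m'\|p-q\|^2/16\le100\delta^2$. As $m'\ge me^{-B}/8$, we obtain $\|p-q\|\le Ce^{B/2}\delta/\sqrt m$.

Clip each $q_i$ to $[e^{-B}/D,e^B/D]$, an interval that contains every $p_i$. Take logarithms and subtract their mean to obtain $\hat c$. Then $\|\hat c-c^0\|\le2De^B\|p-q\|$, and Theorem 2 completes the proof. ∎
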